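# Two Labels versus Three: The Worst-Case Price of Fine-Grained Debiasing on Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard debiasing estimators for data missing not at random are *fine-grained*: they add one correction per user-item pair. We ask how much this form can cost when every correction is chosen optimally. The task is to estimate the average error of a fixed predictor on $N$ pairs with $q$ label values, under worst-case mean squared error. The missingness mechanism is known. A logged exposure state is drawn, and each label is then revealed independently, with a probability that may depend on the state and on the label itself.

For binary labels, the best fine-grained estimator is within a factor $2\sqrt{\mathrm e}$ of the best estimator of any form. For $q\ge3$ and $N$ at least a fixed power of $q$, the largest factor over all such mechanisms is $\Theta(q\ln N)$. The lower bound holds with all marginal propensities at least $1/(4q)$, and it persists under regularizers that couple a bounded number of pairs. Its proof uses an identity, available with three labels, that lets a nonlinear estimator exploit the nonnegativity of label probabilities. The separation is statistical, and no efficient algorithm is claimed.

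## 1 Introduction

Feedback in a recommender system passes through two filters. The platform decides what to display, and this decision can affect many user-item pairs at once. The user then decides whether to respond, often depending on the rating [1]. The resulting data are missing not at random (MNAR). Error imputation [2], inverse propensity scoring (IPS) [3] and doubly robust (DR) estimation [4] correct for the missingness one pair at a time.

Ha et al. [5] place these methods, together with per-pair regularizers, in a single additive family. They propose to design each summand by optimizing its bias and variance jointly, and they leave the best choice of functions open. Behind that question lies another: can even the best choice compete with estimators that use the data in an arbitrary way?

Earlier theory suggests that it can. Affine or additive estimators of linear functionals are minimax up to constants in several general models [6, 7, 8]. A constant gap has also been conjectured for arbitrary sampling that does not depend on the labels [9].

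In this paper, we answer the question for known mechanisms that contain both filters. The answer depends on the number of label values. Our contributions, all for worst-case mean squared error, are as follows.

1. We prove that fine-grained estimation loses at most a factor $2\sqrt{\mathrm e}$ for binary labels. Without a shared exposure state, it loses at most a factor $6$ for any number of labels.
2. We prove a general bound of $O(q\ln(qN))$ for $q$ labels and $N$ pairs.
3. As our main result, we show that this order is attained for every $q\ge3$ once $N$ exceeds a fixed power of $q$. In particular, the loss is unbounded for three labels.
4. We show that interactions among any fixed number of pairs do not change this order.

## 2 Preliminaries

**Data missing not at random.** Index the user-item pairs by $i\in[N]$. Pair $i$ has a fixed unknown label $y_i\in[q]$, where $q\ge2$. A given predictor has known error $e_i(a)\in\mathbb R$ on pair $i$ when its label is $a$. The prediction inaccuracy is
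$$L(y)=\frac1N\sum_{i=1}^N e_i(y_i).$$

A *mechanism* first draws an exposure state $\omega$ from a known law on a finite set. This law does not depend on $y$. Given $\omega$, the observation indicators $o_i$ are independent, with
$$\Pr(o_i=1\mid\omega)=p_i(\omega,y_i)$$
for known functions $p_i$ with values in $[0,1]$. The record $y_i^o$ equals $y_i$ if $o_i=1$, and equals $*$ otherwise. The *marginal propensities* are the numbers $\mathbb E_\omega p_i(\omega,a)$.

An estimator is any real function $T(\omega,y_1^o,\dots,y_N^o)$.

**Fine-grained estimators.** An estimator is *fine-grained* if
$$T=\sum_{i=1}^N g_i(\omega,y_i^o).\tag{1}$$
More generally, it has *order $d$* if, for each $\omega$, it is a sum of functions that each involve at most $d$ records.

Suppose the propensity and imputation models are fixed in advance. Then (1) contains IPS, DR, their clipped versions, and both the general regularized form and the dynamic estimators of [5]. Adding a quadratic balancing penalty [10] gives order two. Self-normalized estimators, and estimators whose imputations are fitted to the same records, need not have bounded order.

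**Joint bias-variance risk.** We measure an estimator by
$$\mathcal R(T)=\max_{y\in[q]^N}\mathbb E\,(T-L(y))^2=\max_y\big\{\mathrm{Bias}_y(T)^2+\mathbb V_y[T]\big\}.$$
Randomization cannot lower this risk, by Jensen's inequality. Let $\mathcal R^*$ be the infimum over all estimators, and $\mathcal R_d$ the infimum over estimators of order $d$.

The *price* $\Gamma_d(q,N)$ is the least $\Gamma$ such that $\mathcal R_d\le\Gamma\mathcal R^*$ for all mechanisms and error functions with $q$ labels and $N$ pairs. We address two questions.

1. *When does optimizing the summands in (1) reach the optimal risk up to a constant?*
2. *When it does not, how large is the loss, and can a regularizer remove it?*

## 3 The Price of Fine-Grained Estimation

We first give guarantees for fine-grained estimators. We then show that the general guarantee has the right order.

### 3.1 Guarantees for Fine-Grained Estimators

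> **Core Results**
>
> 1) With binary labels, or without shared exposure, the price is bounded by a constant.
>
> 2) In general, the price is $O(q\ln(qN))$.

**Theorem 3.1 (Constant price).** *For all error functions, the following hold.*

*(a) If $q=2$, every mechanism satisfies $\mathcal R_1\le2\sqrt{\mathrm e}\,\mathcal R^*$.*

*(b) If $\omega$ takes a single value, then $\mathcal R_1\le6\,\mathcal R^*$ for every $q$.*

Part (b) covers the independent observation model of [5] with known propensities. It concerns the best estimator of the form (1), which need not be the one proposed there.

**Theorem 3.2 (General upper bound).** *For all $q\ge2$ and $N\ge1$,*
$$\Gamma_1(q,N)\le288\,q\ln(4qN).$$

Both theorems are proved in Appendix A. Starting from an arbitrary estimator, we average its response to each record over a random labeling, which yields an additive estimator. In the general case, the label probabilities are Gaussian perturbations of a fixed point. The factor $q\ln(qN)$ is the cost of keeping all of them nonnegative.

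### 3.2 Limitations with Three or More Labels

> **Core Results**
>
> 3) With $q\ge3$ labels and large $N$, some mechanisms force a price of order $q\ln N$.
>
> 4) Regularizers of bounded order do not remove this loss.

**Theorem 3.3 (Separation).** *There are absolute constants $C_0,C_1$, and constants $c_d>0$ depending only on $d$, with the following property. Let $q\ge3$, $N\ge q^{C_0}$ and $m=\lfloor N^{1/31}\rfloor$. For the errors $e_i(a)=\mathbf 1\{a=1\}$, there is a mechanism whose marginal propensities are all at least $1/(4q)$ and for which*
$$\mathcal R_d\ge\frac{c_d}{m}\quad\text{for every }d\ge1,\qquad\qquad\mathcal R^*\le\frac{C_1}{q\,m\ln m}.$$

The proof is in Appendices B and C. Since $\Gamma_d\le\Gamma_1$, Theorems 3.2 and 3.3 together determine the order of the price.

**Corollary 3.4 (Two labels versus three).** *For every $N$ and $d$, we have $\Gamma_d(2,N)\le2\sqrt{\mathrm e}$. For $q\ge3$ and $N\ge q^{C_0}$,*
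$$\Gamma_d(q,N)=\Theta(q\ln N),$$
*where the implied constants depend only on $d$.*

For three labels, every marginal propensity in the example is at least $1/12$. The obstruction is therefore different from the vanishing marginal propensities studied in [5].

## 4 The Hard Mechanism

**Setup.** Each pair has a known feature vector $z^i\in[q]^m$, chosen in Lemma C.1. The exposure state is a uniformly random ordered triple $J=(j_1,j_2,j_3)$ of distinct elements of $[m]$. With $u_1,\dots,u_q$ the standard basis of $\mathbb R^q$, set
$$\zeta^J(z)=u_{z_{j_1}}+u_{z_{j_2}}-u_{z_{j_3}}-u_1,\qquad p_i(J,a)=\mathbf 1\{\zeta^J_a(z^i)=0\}.\tag{2}$$
A label is thus revealed exactly when it occurs equally often in the lists $(z_{j_1},z_{j_2})$ and $(z_{j_3},1)$. We call $a$ *hidden at $z$* if $\zeta_a^J(z)\ne0$. The target is the fraction of labels equal to $1$.

The next two paragraphs give an informal overview of the proof.

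**Why fine-grained estimators fail.** Let $y^j$ be the labeling that copies feature $j$, and let $y^0\equiv1$. In state $J$, every fine-grained estimator satisfies
$$T(y^{j_1})+T(y^{j_2})=T(y^{j_3})+T(y^0).$$
The target violates this relation by about $1-1/q$. So in every state, one of these $m+1$ labelings suffers a constant error, and the risk is $\Omega(1/m)$.

**Why a third label helps other estimators.** A nonlinear estimator can treat a single influential feature as an outlier. The remaining difficulty comes from labelings that depend weakly on many features.

The first-order response of such a labeling to a feature is a matrix. For the features in $J$, the data reveal these matrices up to their scalar parts, and the unknown scalar is confounded with the target. With three labels, a response that is scalar everywhere must be constant. A constant response cannot be large, since it would make some label probability negative. Most of the scalar part can therefore be predicted from the revealed parts. Lemma B.1 gives the exact identity behind this argument.

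## 5 Related Work

Affine estimators of linear functionals are nearly minimax in Gaussian models [6] and in certain exponential families [7]. Polyanskiy and Wu [8] show, under regularity conditions, that bias-variance optimized additive estimators are minimax up to constants for independent observations through a common channel. Theorem 3.1(b) is a variant of that result for pair-specific missingness, included to locate the source of the separation. Ma et al. [11] prove rate optimality of a truncation estimator in off-policy evaluation for bandits.

The closest work on dependent observations is that of Chen, Valiant and Valiant [9]. For sampling that does not depend on the values, they compute nearly optimal linear weights. They report a gap of $1.004$ between linear and unrestricted estimators, and conjecture that it is always bounded. Corollary 3.4 shows that the analogue for label-dependent missingness holds with two labels and fails with three. Aronow and Lopatto [12] identify the minimax unbiased estimator for bounded outcomes under pairwise independent sampling.

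Several of our tools are borrowed. The upper bounds combine the Gaussian projection argument behind the positive semidefinite Grothendieck inequality [13, 14] with integration by parts as in the van Trees inequality [15]. The lower bound is organized like a dictatorship test and uses noisy influences [16]. It also uses stability of regularized minimizers [17], a minimax construction of dense models [18], and Maurey's sampling argument [19]. The role of the third label parallels the characterization of linear opinion pools by Aczél and Wagner [20] and McConway [21].

## 6 Conclusions

Under known two-stage missingness, optimizing one correction per pair is minimax up to a constant for binary feedback. For $q\ge3$ labels and large $N$, its worst-case price is of order $q\ln N$, and bounded-order regularization does not change that order.

The hard mechanism is artificial and its constants are large, so the result does not predict the gap on any particular dataset. It remains open whether a polynomial-time estimator can achieve the separation, and which natural exposure policies exhibit it.

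## Appendix A. Proofs of the Guarantees

We use the following form of the minimax theorem [22]. Let $X$ be convex, and let $Y$ be compact and convex. If $f(x,y)$ is convex in $x$, and continuous and affine in $y$, then $\inf_X\max_Yf=\max_Y\inf_Xf$.

For a fine-grained estimator $g=(g_i)$, define two vectors that depend on $\omega$:
$$r_{i,a}(g)=\mathbb E[g_i\mid\omega,y_i=a]-\frac{e_i(a)}N,\qquad v_{i,a}(g)=\mathbb V[g_i\mid\omega,y_i=a].$$
The map $r$ is affine in $g$, and each $\sqrt{v_{i,a}}$ is a seminorm. The mean squared error at $y$ is
$$\mathbb E_\omega\Big[\Big(\sum_ir_{i,y_i}\Big)^2+\sum_iv_{i,y_i}\Big].$$

For a law $\pi$ on labelings, let $\mu$ and $\Sigma$ be the mean and covariance of $(\mathbf 1\{y_i=a\})_{i,a}$. Adding a function of $\omega$ to $g_1$ centers $\sum_ir_{i,y_i}$ under $\pi$. The minimax theorem therefore gives
$$\mathcal R_1=\max_\pi\inf_g\ \mathbb E_\omega\big[r(g)^\top\Sigma\,r(g)+\langle v(g),\mu\rangle\big].\tag{3}$$

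Fix any estimator $T$. Let $\Delta_q$ be the probability simplex. For $x\in\Delta_q^N$, draw independent labels $y_i\sim x_i$. Let $B_\omega(x)$ and $V_\omega(x)$ be the mean and variance of $T-L(y)$ given $\omega$. Then
$$\mathbb E_\omega[B_\omega(x)^2+V_\omega(x)]\le\mathcal R(T).\tag{4}$$
We regard $B_\omega$ as the polynomial
$$B_\omega(x)=\sum_y\Big(\prod_ix_{i,y_i}\Big)\mathbb E[T\mid\omega,y]-\frac1N\sum_{i,a}x_{i,a}e_i(a).$$
Let $t_i^x(\omega,s)$ be the expectation of $T$ when record $i$ is set to $s$ and the other records are drawn under $(\omega,x)$.

**Lemma A.1 (Linearization).** *For $x\in\Delta_q^N$, we have $r(t^x)=\nabla B_\omega(x)$ and $\langle v(t^x),x\rangle\le V_\omega(x)$.*

*Proof.* The first claim follows by differentiating the polynomial.

Given $\omega$, the couples $(y_i,y_i^o)$ are independent. Their centered functions form orthogonal subspaces, so
$$V_\omega(x)\ge\sum_i\mathbb V\big[\mathbb E[T-L\mid y_i,y_i^o]\big]=\sum_i\mathbb V\big[t_i^x(\omega,y_i^o)-e_i(y_i)/N\big].$$
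Each summand is at least its expected conditional variance given $y_i$, which is $\sum_ax_{i,a}v_{i,a}(t^x)$. ∎

**Proof of Theorem 3.1(a).** Write the labels as $\pm1$ and fix $\pi$. Let $G=A\xi$, where $\xi$ is standard Gaussian and $AA^\top=\mathbb E_\pi yy^\top$. Each $G_i$ is standard normal. Set
$$x_{i,\pm}=\tfrac12\big(1\pm\sin(G_i/\sqrt2)\big),\qquad g_i=\mathrm e^{1/4}\,\mathbb E_\xi\big[\cos(G_i/\sqrt2)\,t_i^x\big].$$
The weights defining $g_i$ have mean one.

Put $\ell_i=(r_{i,+}(g)-r_{i,-}(g))/2$. By Lemma A.1 and the chain rule, $\ell=\sqrt2\,\mathrm e^{1/4}\,\mathbb E_\xi\nabla_GB_\omega$. Gaussian integration by parts and Bessel's inequality give
$$r^\top\Sigma r=\mathbb V_\pi[\langle\ell,y\rangle]\le|A^\top\ell|^2=2\sqrt{\mathrm e}\,\big|\mathbb E_\xi[\xi B_\omega]\big|^2\le2\sqrt{\mathrm e}\,\mathbb E_\xi B_\omega^2.$$

We have $\cos^2(G_i/\sqrt2)=4x_{i,+}x_{i,-}$ and $\mathbb E_\xi x_{i,\mp}=1/2$. By the triangle and Cauchy–Schwarz inequalities,
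$$v_{i,\pm}(g)\le\sqrt{\mathrm e}\,\Big(\mathbb E_\xi\sqrt{4x_{i,+}x_{i,-}\,v_{i,\pm}(t^x)}\Big)^2\le2\sqrt{\mathrm e}\,\mathbb E_\xi\big[x_{i,\pm}v_{i,\pm}(t^x)\big].$$
Summing and using Lemma A.1 gives $\langle v(g),\mu\rangle\le2\sqrt{\mathrm e}\,\mathbb E_\xi V_\omega$. Now apply (3) and (4), and take the infimum over $T$. ∎

**Proof of Theorem 3.1(b).** Write $R=\mathcal R(T)$. Consider the following convex functions of $g$, indexed by labelings $y,y',y''$:
$$\tfrac12\sum_i(r_{i,y_i}-r_{i,y_i'})-2\sqrt R,\qquad\sum_iv_{i,y_i''}-2R.\tag{5}$$
Every convex combination of them has the form
$$\lambda\big[\tfrac12\langle r,\mu-\mu'\rangle-2\sqrt R\big]+(1-\lambda)\big[\langle v,\mu''\rangle-2R\big],$$
with $\lambda\in[0,1]$ and $\mu,\mu',\mu''\in\Delta_q^N$.

For $s$ uniform on $[-1,1]$, let
$$x_s=\tfrac12\mu''+\tfrac{1+s}4\mu+\tfrac{1-s}4\mu',\qquad g=\mathbb E_s\,t^{x_s}.$$
Lemma A.1 and (4) give
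$$\tfrac12\langle r(g),\mu-\mu'\rangle=B(x_1)-B(x_{-1})\le2\sqrt R,\qquad\langle v(g),\mu''\rangle\le2\,\mathbb E_sV(x_s)\le2R.$$
So every convex combination is nonpositive at some $g$. By the minimax theorem, for each $\varepsilon>0$ some $g$ makes all the functions (5) at most $\varepsilon$.

After a constant shift, this estimator has bias at most $2\sqrt R+\varepsilon$ and variance at most $2R+\varepsilon$ at every labeling. Hence $\mathcal R_1\le6R$. ∎

**Proof of Theorem 3.2.** Fix $\pi$ and write $\Sigma=AA^\top$. The rows of $A$ satisfy $|A_{i,a}|^2\le\mu_{i,a}$ and $\sum_aA_{i,a}=0$.

For standard Gaussian $\xi$, let $M(\xi)$ be the maximum of $|\langle A_{i,a},\xi\rangle|/|A_{i,a}|$ over the nonzero rows, or zero if there are none. Set
$$h=\sqrt{2\ln(4qN)},\qquad\chi=\min\{1,(h+1-M)_+\},\qquad\mathcal E=\{M\le h+1\}.$$
The function $\chi$ is $1$-Lipschitz and vanishes outside $\mathcal E$. A union bound gives $\mathbb E\chi\ge\Pr(M\le h)\ge1/2$.

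Define
$$\nu_{i,a}=\tfrac12(\mu_{i,a}+1/q),\qquad\kappa=\frac1{2(h+1)\sqrt q},\qquad x=\nu+\kappa A\xi.$$
On $\mathcal E$ we have $|x_{i,a}-\nu_{i,a}|\le\frac12\sqrt{\mu_{i,a}/q}\le\nu_{i,a}/2$. Hence $x\in\Delta_q^N$ and $x\ge\mu/4$ on $\mathcal E$.

Take $g=\mathbb E_\xi[\chi t^x]/\mathbb E\chi$. Convexity and Lemma A.1 give
$$\langle v(g),\mu\rangle\le8\,\mathbb E_\xi[V_\omega\mathbf 1_{\mathcal E}].$$
Gaussian integration by parts gives
$$\kappa A^\top r(g)=\frac{\mathbb E_\xi[\chi\nabla_\xi B_\omega]}{\mathbb E\chi}=\frac{\mathbb E_\xi[B_\omega(\chi\xi-\nabla\chi)]}{\mathbb E\chi}.$$
The vector $\chi\xi-\nabla\chi$ vanishes outside $\mathcal E$, and its component along any unit vector has $L^2$ norm at most $2$. Therefore
$$r^\top\Sigma r\le16\kappa^{-2}\,\mathbb E_\xi[B_\omega^2\mathbf 1_{\mathcal E}].$$
By (3) and (4), $\mathcal R_1\le64q(h+1)^2\mathcal R(T)$. Since $h\ge2$, we have $(h+1)^2\le\frac92\ln(4qN)$. ∎

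## Appendix B. Identification on the Full Feature Space

In Appendices B and C, we assume that $q\ge3$, that $m\ge q^{1000}$, and that $m$ exceeds a sufficiently large absolute constant. Taking $C_0$ large ensures this. The letter $C$ denotes absolute constants, and $|\cdot|$ is the Euclidean or Frobenius norm. Set
$$\tau^2=\frac{q\ln m}{800}\ge1,\qquad\Lambda=m^{1/50},\qquad K=\{w\in\mathbb R^m:\ |w|_\infty\le1,\ |w|\le\tau\}.$$

### B.1 Notation

Let $z$ be uniform on $[q]^m$. Let $\Theta$ be the set of *soft labelings* $\theta:[q]^m\to\Delta_q$. For a *test* $F:[q]^m\to\mathbb R^q$, write
$$\langle\theta,F\rangle=\mathbb E\sum_a\theta_a(z)F_a(z),\qquad L(\theta)=\langle\theta,u_1\rangle.$$

Let $P_j$ average over coordinate $j$, and let $P_J$ average over the coordinates in $J$. Every scalar, vector or matrix function has an orthogonal decomposition $F=\sum_{S\subseteq[m]}F_S$, in which $F_S$ depends only on $z_S$ and $P_jF_S=0$ for $j\in S$ [16, Ch. 8]. Define
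$$\|F\|_{(\lambda)}^2=\sum_S\lambda^{|S|}\,\mathbb E|F_S|^2.$$

The influences of $\theta$ are defined by
$$I_j(\theta)^2=\sum_{S\ni j}2^{-|S|}\mathbb E|\theta_S|^2,\qquad I_J(\theta)^2=\sum_{|S\cap J|\ge2}2^{-|S|}\mathbb E|\theta_S|^2.$$
We have $\mathbb E|\theta|^2\le1$ and $\Pr_J(|S\cap J|\ge2)\le3|S|^2/m^2$. Hence
$$\sum_jI_j(\theta)^2\le1,\qquad\mathbb E_JI_J(\theta)^2\le4/m^2.\tag{6}$$
By Cauchy–Schwarz,
$$|\langle\theta,F\rangle|\le\|F\|_{(2)}\cdot\begin{cases}I_j(\theta)&\text{if }F_S=0\text{ whenever }j\notin S,\\ \sum_{j\in J}I_j(\theta)&\text{if }F_S=0\text{ whenever }S\cap J=\emptyset,\\ I_J(\theta)&\text{if }F_S=0\text{ whenever }|S\cap J|\le1.\end{cases}\tag{7}$$

For $H:[q]^m\to\mathbb R^{q\times q}$ with zero row sums, define the tests
$$(\delta_jH)(z)=(P_jH)(z)\,u_{z_j},\qquad\delta_wH=\sum_jw_j\,\delta_jH.$$
If $j\in S$, then $\delta_jH_S=0$. Otherwise $\delta_jH_S$ is a single component with index $S\cup\{j\}$, and $|\delta_jH_S|\le|H_S|$ pointwise. It follows that
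$$\|\delta_jH\|_{(2)}\le\sqrt2\,\|H\|_{(2)},\qquad\|\delta_wH\|_{(\lambda)}\le\sqrt\lambda\,|w|\,\|H\|_{(2\lambda)}.\tag{8}$$
For the second bound, Cauchy–Schwarz within each component bounds the squared norm by $|w|^2\sum_S\lambda^{|S|+1}(|S|+1)\mathbb E|H_S|^2$, and $|S|+1\le2^{|S|}$.

### B.2 The Three-Label Identity

**Lemma B.1.** *For each $w\in K$ and $a\in[q]$, there is a matrix function $H^{w,a}$ with zero row sums and trace identically $q$ such that*
$$\|H^{w,a}\|_{(4)}\le Cq\tau m^{1/100},\qquad\langle\theta,\delta_wH^{w,a}\rangle\le q\,\mathbb E\theta_a\quad\text{for all }\theta\in\Theta.$$

*Proof.* Choose $b,c$ so that $a,b,c$ are distinct. Put $\alpha=u_a-u_b$ and $\beta=u_c-u_b$. On scalar functions, define
$$D_\alpha\phi=\sum_jw_j\alpha_{z_j}P_j\phi,\qquad D_\beta\phi=\sum_jw_j\beta_{z_j}P_j\phi.$$
These operators commute. Terms with different indices act on different coordinates, and products of terms with the same index vanish because $\alpha$ and $\beta$ sum to zero.

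Let
$$\rho_t=\prod_j(1-tw_j\alpha_{z_j}),\qquad U_0=\int_0^1\rho_t\,dt,\qquad U_1=\int_0^1(1-t)\rho_t\,dt.$$
Since $\partial_t\rho_t=-D_\alpha\rho_t$, we have $D_\alpha U_0=1-\rho_1$ and $D_\alpha U_1=1-U_0$. Define
$$H^{w,a}=q\Big[U_0\,u_a\alpha^\top+(1-U_0)\,u_c\beta^\top-(D_\beta U_1)\,u_c\alpha^\top\Big].$$
Its rows sum to zero. Its trace is $q$, because $\alpha_a=\beta_c=1$ and $\alpha_c=0$. Moreover,
$$\frac1q\,\delta_wH^{w,a}=(D_\alpha U_0)\,u_a+(D_\beta D_\alpha U_1-D_\alpha D_\beta U_1)\,u_c=(1-\rho_1)\,u_a.$$
Since $|w|_\infty\le1$, we have $\rho_1\ge0$. Together with $\theta_a\ge0$, this proves the second inequality.

For the norm, note that $\mathbb E\alpha_{z_j}^2=2/q$. So for $0\le t\le1$,
$$\|\rho_t\|_{(8)}=\prod_j(1+16t^2w_j^2/q)^{1/2}\le\exp(8\tau^2/q)=m^{1/100}.$$
The same bound holds for $U_0$ and $U_1$. The proof of (8) applies to $D_\beta$ and gives $\|D_\beta U_1\|_{(4)}\le2\tau m^{1/100}$. ∎

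Define a finite dictionary and its convex hull:
$$\mathcal C_0=\{H^{w,a}:\ w\in K\cap(m^{-1}\mathbb Z)^m,\ a\in[q]\},\qquad\mathcal C=\operatorname{conv}\mathcal C_0.$$
Then $|\mathcal C_0|\le q(2m+1)^m$. Every $H\in\mathcal C$ has zero row sums, trace $q$, and $\|H\|_{(4)}\le Cq\tau m^{1/100}\le\Lambda$.

Put
$$\gamma_j(\theta,H)=\langle\theta,\delta_jH\rangle,\qquad\Phi_\theta(H)=\max_{w\in K}\langle w,\gamma(\theta,H)\rangle.$$
Let $H_\theta$ be the unique minimizer of $\Phi_\theta(H)+\Lambda^{-2}\|H\|_{(2)}^2$ over $\mathcal C$.

**Lemma B.2.** *For every $\theta\in\Theta$, there is a decomposition*
$$\gamma(\theta,H_\theta)=\gamma'(\theta)+\gamma''(\theta),\qquad|\gamma'(\theta)|\le3/\tau,\qquad|\gamma''(\theta)|_1\le3.$$
*For all $\theta,\tilde\theta\in\Theta$,*
$$\|H_\theta-H_{\tilde\theta}\|_{(2)}^2\le\Lambda^2\max_{H\in\mathcal C}|\Phi_\theta(H)-\Phi_{\tilde\theta}(H)|.$$

*Proof.* Choose $a$ with $\mathbb E\theta_a\le1/q$. Given $w\in K$, round its coordinates toward zero to multiples of $1/m$. This gives $w_0\in K$ with $|w-w_0|\le m^{-1/2}$. By Lemma B.1 and (8),
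$$\langle\theta,\delta_wH^{w_0,a}\rangle\le1+m^{-1/2}\Lambda\le2.$$
The minimax theorem gives $\min_{\mathcal C}\Phi_\theta\le2$, so $\Phi_\theta(H_\theta)\le3$. The support function of $K$ at $\gamma$ equals
$$\min_{\gamma=\gamma'+\gamma''}\big(\tau|\gamma'|+|\gamma''|_1\big),$$
which proves the first claim.

By strong convexity, the regularized objective for $\theta$ is larger at $H_{\tilde\theta}$ than at $H_\theta$ by at least $\Lambda^{-2}\|H_\theta-H_{\tilde\theta}\|_{(2)}^2$. Adding the symmetric inequality proves the second claim. ∎

### B.3 Tests That the Data Reveal

Call a test $W$ *$J$-visible* if, at each $z$, its entries $W_a(z)$ agree over all hidden labels $a$. For such a test, $W_{y_i}(z^i)$ can be computed from $J$ and $y_i^o$.

Consider first functions $[q]^3\to\mathbb R^q$ of the three selected coordinates, with the $L^2$ norm, and write $\zeta=\zeta^J$. Call such a function *additive* if it is a sum of functions of one coordinate. Let $\mathcal A$ be the space of additive functions orthogonal to $\zeta$.

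**Lemma B.3.** *There is a linear map $Q$ from $\mathcal A$ to the visible functions, of norm at most $Cq^3$, such that the orthogonal projection of $QF$ onto the additive functions is $F$.*

*Proof.* The function $\zeta$ is additive. It is orthogonal to all visible functions, since it is supported on hidden labels and its entries sum to zero. Projection onto the additive functions therefore maps the visible functions into $\mathcal A$.

The adjoint of this map is the projection $\Pi$ of $\mathcal A$ onto the visible functions. It suffices to prove $\|F\|\le Cq^3\|\Pi F\|$ for $F\in\mathcal A$, since the minimum-norm right inverse then serves as $Q$.

Put $\varepsilon=q^2\|\Pi F\|$. The projection $\Pi$ acts pointwise on $q^3$ points, so $|\Pi F(z)|\le q^{3/2}\|\Pi F\|$. The all-ones vector is visible at every point, and $u_a$ is visible where $\zeta_a=0$. Hence
$$\Big|\sum_aF_a(z)\Big|\le\varepsilon\ \text{ for all }z,\qquad|F_a(z)|\le\varepsilon\ \text{ whenever }\zeta_a(z)=0.$$

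Fix $a$, and let $\eta_l=\mathbf 1\{z_{j_l}=a\}$. Then $\zeta_a$ is an affine function of $\eta\in\{0,1\}^3$. It vanishes at three affinely independent vertices:
$$000,\ 101,\ 011\quad(a\ne1),\qquad\qquad100,\ 010,\ 111\quad(a=1).$$

Each coordinate of $\eta$ is zero at one of these vertices. So each one-coordinate summand of $F_a$ varies by at most $2\varepsilon$ over the labels other than $a$. Thus $F_a$ is within $6\varepsilon$ of an affine function of $\eta$.

Choose $s_a$ so that this affine function equals $s_a\zeta_a$ at a fourth vertex. Their difference is at most $7\varepsilon$ in absolute value at four affinely independent vertices. Consequently $|F_a-s_a\zeta_a|\le C\varepsilon$ everywhere.

Now sum over all labels at the point $(a,1,1)$, where $\zeta=u_a-u_1$. This gives $|s_a-s_1|\le Cq\varepsilon$ for every $a$. Hence $\|F-s_1\zeta\|\le Cq\varepsilon$. Since $F\perp\zeta$, we conclude that $\|F\|\le Cq\varepsilon$. ∎

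Return to $[q]^m$. Let $(\sigma_1,\sigma_2,\sigma_3)=(1-1/q)(1,1,-1)$. For $H\in\mathcal C$, $l\in\{1,2,3\}$ and $w\in K$, define
$$W^{J,l}(H)=Q\big[u_1+\sigma_l\,\delta_{j_l}P_JH\big],\qquad V^{J,w}(H)=q^3\,\mathbf 1\{z_J=(1,1,1)\}\,P_J\delta_wH.$$
Here $Q$ acts on $z_J$ with the other coordinates fixed.

We check that the argument of $Q$ lies in $\mathcal A$. It is additive in $z_J$. The inner product of $u_1$ with $\zeta$ is $-(1-1/q)$. Since $P_JH$ has zero row sums and trace $q$, the inner product of $\sigma_l\delta_{j_l}P_JH$ with $\zeta$ is $1-1/q$.

Both tests are $J$-visible. For the second, this is because no label is hidden when $z_J=(1,1,1)$.

**Lemma B.4.** *Both tests have $\|\cdot\|_{(2)}$ norm at most $\Lambda$. For every $\theta\in\Theta$,*
$$\big|\langle\theta,W^{J,l}(H)\rangle-L(\theta)-\sigma_l\gamma_{j_l}(\theta,H)\big|\le\Lambda I_J(\theta),\tag{9}$$
$$\big|\langle\theta,V^{J,w}(H)-\delta_wH\rangle\big|\le\Lambda\sum_{j\in J}I_j(\theta).\tag{10}$$

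*Proof.* The map $Q$, and multiplication by the indicator, commute with $P_j$ for $j\notin J$. The coordinates in $J$ change the weight of a component by a factor of at most $8$. So Lemma B.3 and (8) bound the $\|\cdot\|_{(2)}$ norms of both tests by $Cq^4\tau^2m^{1/100}\le\Lambda$. The same bound holds for the differences
$$W^{J,l}(H)-u_1-\sigma_l\delta_{j_l}H\qquad\text{and}\qquad V^{J,w}(H)-\delta_wH.$$

Applying $Q$ adds only components with $|S\cap J|\ge2$. The function $\delta_{j_l}(H-P_JH)$ also has only such components. This gives (9) by the third case of (7).

The second difference is annihilated by $P_J$. This gives (10) by the second case of (7). ∎

Let $\mathcal F_J$ be the finite set of tests $W^{J,l}(H)$ and $V^{J,w}(H)$ with $H\in\mathcal C_0$, $l\in\{1,2,3\}$, and $w$ a standard basis vector of $\mathbb R^m$.

### B.4 Visible Tests Determine the Target

**Proposition B.5.** *There are penalties $\operatorname{pen}_J:\Theta\to[m^{-1},\infty)$ with the following two properties.*

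*(i) Every $\theta$ satisfies $\mathbb E_J\operatorname{pen}_J(\theta)^2\le100/(\tau^2m)$.*

*(ii) If $|\langle\theta-\tilde\theta,W\rangle|\le2m^{-2}$ for all $W\in\mathcal F_J$, then*
$$|L(\theta)-L(\tilde\theta)|\le\operatorname{pen}_J(\theta)+\operatorname{pen}_J(\tilde\theta).$$

*Proof.* For each $\theta$, fix a decomposition from Lemma B.2. It does not depend on $J$. Define
$$s_j(\theta)=I_j(\theta)+|\gamma''_j(\theta)|^{1/2}+m^{-1/2}.$$
By (6) and Lemma B.2, $\sum_js_j^2\le15$. Let $M_1(\theta)\ge M_2(\theta)$ be the two largest of the three values $s_j(\theta)$ with $j\in J$. Set
$$\operatorname{pen}_J(\theta)=\sum_{j\in J}|\gamma'_j(\theta)|+\Lambda I_J(\theta)+5\Lambda^2\big(m^{-1/4}M_1(\theta)+m^{1/4}M_2(\theta)^2\big).$$

(i) We have
$$\mathbb E_JM_1^2\le45/m,\qquad\mathbb E_JM_2^4\le\mathbb E_J\sum_{l<l'}s_{j_l}^2s_{j_{l'}}^2\le C/m^2.$$
Together with (6) and Lemma B.2, these bounds give
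$$\big(\mathbb E_J\operatorname{pen}_J^2\big)^{1/2}\le\frac9{\tau\sqrt m}+C\Lambda^2m^{-3/4}\le\frac{10}{\tau\sqrt m}.$$

(ii) Write $X_k=M_k(\theta)+M_k(\tilde\theta)$ for $k=1,2$. Both families of tests are affine in $H$, and the second is linear in $w$. The hypothesis therefore extends to all $H\in\mathcal C$. For the second family it extends to all $w\in K$ with tolerance $2/m$, since $|w|_1\le m$.

By (10),
$$\max_{\mathcal C}|\Phi_\theta-\Phi_{\tilde\theta}|\le2/m+3\Lambda X_1\le4\Lambda X_1.$$
Lemma B.2 then gives $\|H_\theta-H_{\tilde\theta}\|_{(2)}\le2\Lambda^2\sqrt{X_1}$.

Remove from $J$ one index maximizing $s_j(\theta)$ and one maximizing $s_j(\tilde\theta)$. At least one index $j=j_l$ remains. It satisfies $s_j(\theta)\le M_2(\theta)$ and $s_j(\tilde\theta)\le M_2(\tilde\theta)$.

Apply (9) with $H=H_\theta$ to both labelings:
$$|L(\theta)-L(\tilde\theta)|\le2m^{-2}+\Lambda I_J(\theta)+\Lambda I_J(\tilde\theta)+|\gamma_j(\theta,H_\theta)|+|\gamma_j(\tilde\theta,H_\theta)|.$$
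For the last term, (7) and (8) give
$$|\gamma_j(\tilde\theta,H_\theta)-\gamma_j(\tilde\theta,H_{\tilde\theta})|\le\sqrt2\,I_j(\tilde\theta)\,\|H_\theta-H_{\tilde\theta}\|_{(2)}\le3\Lambda^2X_2\sqrt{X_1}.$$
By the arithmetic-geometric mean inequality,
$$X_2\sqrt{X_1}\le m^{-1/4}X_1+m^{1/4}\big(M_2(\theta)^2+M_2(\tilde\theta)^2\big).$$
Finally, $|\gamma_j(\theta,H_\theta)|\le|\gamma_j'(\theta)|+M_2(\theta)^2$ and $m^{-2}\le M_2(\theta)^2$, and the same holds for $\tilde\theta$. Combining these bounds proves (ii). ∎

## Appendix C. Proof of the Separation

The full feature space has $q^m$ points. To obtain a gap logarithmic in $N$, we replace it by polynomially many points.

Let $\mathcal F=\{u_1\}\cup\bigcup_J\mathcal F_J$. For large $m$, we have $\ln(2|\mathcal F|)\le m^2$. For $W\in\mathcal F$, put
$$\overline W=W\,\mathbf 1\{|W|\le m^4\}.$$
This truncation preserves visibility. Since $\mathbb E|W|^2\le\Lambda^2\le m$, it changes $\langle\theta,W\rangle$ by at most $m^{-3}$.

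**Lemma C.1.** *There are $z^1,\dots,z^N\in[q]^m$ with the following properties.*

*(i) For each $j$, the fraction of pairs $i$ with $z_j^i=1$ is within $1/18$ of $1/q$.*

*(ii) Each label occurs in each $z^i$ between $m/(2q)$ and $m/2$ times.*

*(iii) For every $y\in[q]^N$, there is $\theta^y\in\Theta$ such that $\theta=\theta^y$ satisfies*
$$\Big|\frac1N\sum_i\overline W_{y_i}(z^i)-\langle\theta,W\rangle\Big|\le m^{-2}\tag{11}$$
*for all $W\in\mathcal F$.*

*Proof.* Draw the features independently and uniformly, and recall that $m^{31}\le N\le(m+1)^{31}$. By Hoeffding's inequality, (i) fails with probability at most $2m\exp(-N/162)$. Likewise, (ii) fails with probability at most $2Nq\exp(-m/(2q^2))$.

Let $\mathcal G$ be the convex hull of the tests $\pm\overline W$, and write
$$\operatorname{dev}(F)=\frac1N\sum_i\max_aF_a(z^i)-\mathbb E\max_aF_a.$$
There are at most $\exp(m^{16})$ averages of $m^{14}$ of the tests $\pm\overline W$, with repetition allowed. For each such average $F'$, Hoeffding's inequality gives
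$$\Pr\big(\operatorname{dev}(F')>m^{-3}\big)\le\exp\big(-N/(2m^{14})\big)\le\exp(-m^{17}/2).$$
We can therefore fix features that satisfy (i), (ii), and $\operatorname{dev}(F')\le m^{-3}$ for all these averages.

Given $F\in\mathcal G$, sample $m^{14}$ tests from a convex combination representing it. At each point, their average has mean squared distance at most $m^8/m^{14}=m^{-6}$ from $F$. So some average $F'$ is within $m^{-3}$ of $F$ in $L^2$ of the equal mixture of the uniform and empirical laws. The maximum is $1$-Lipschitz, so $\operatorname{dev}(F)\le3m^{-3}$.

For any labeling $y$, the minimax theorem now gives
$$\min_{\theta\in\Theta}\max_{F\in\mathcal G}\Big[\frac1N\sum_iF_{y_i}(z^i)-\langle\theta,F\rangle\Big]=\max_{F\in\mathcal G}\Big[\frac1N\sum_iF_{y_i}(z^i)-\mathbb E\max_aF_a\Big]\le3m^{-3}.$$
Adding the truncation error proves (iii). ∎

**Proof of Theorem 3.3.** Use mechanism (2) with the features of Lemma C.1.

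*Marginal propensities.* We use the zero patterns listed in the proof of Lemma B.3, together with Lemma C.1(ii). For label $1$, the patterns $100$ and $010$ have total probability at least $2\cdot\frac1{2q}\cdot\frac14=\frac1{4q}$. For any other label, the pattern $000$ has probability at least $(1/2-2/m)^3\ge1/12\ge1/(4q)$.

*Estimators of order $d$.* Let $T$ have order $d$, and use the notation of Appendix A. Put $x_i^0=u_1$ and $x_i^j=u_{z_j^i}$. Define
$$f_{J,j}(t)=B_J\big((1-t)x^0+tx^j\big).$$
This is a polynomial of degree at most $d$.

The direction $x^{j_1}+x^{j_2}-x^{j_3}-x^0$ equals $\zeta^J(z^i)$ at pair $i$. This vector is supported on hidden labels and sums to zero. All hidden labels produce the same record $*$, so the derivative of the mean of $T$ in this direction is zero. Only the target contributes, and Lemma C.1(i) gives
$$f'_{J,j_1}(0)+f'_{J,j_2}(0)-f'_{J,j_3}(0)=-\frac1N\sum_i\zeta_1^J(z^i)\ge1-\frac1q-\frac16\ge\frac12.$$
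Hence $\sum_jf'_{J,j}(0)^2\ge1/12$ for every $J$.

Polynomials of degree at most $d$ form a finite-dimensional space. So there is a constant $A_d$ such that $f'(0)^2\le A_d\int_0^1f^2$ for all of them. By (4),
$$\mathcal R(T)\ge\frac1m\sum_j\int_0^1\mathbb E_Jf_{J,j}(t)^2\,dt\ge\frac1{12A_d\,m}.$$

*An unrestricted estimator.* Given $J$ and the records, call $\theta\in\Theta$ *feasible* if (11) holds for all $W\in\mathcal F_J$. These tests are visible, so the data determine the feasible set. Choose a feasible $\hat\theta$ whose penalty is at most twice the infimum over that set, and output $L(\hat\theta)$. If the set is empty, output zero.

For the true labels $y$, the soft labeling $\theta^y$ is feasible for every $J$, and it does not depend on $J$. Proposition B.5(ii), together with (11) for $W=u_1$, gives
$$|L(\hat\theta)-L(y)|\le m^{-2}+3\operatorname{pen}_J(\theta^y).$$
By Proposition B.5(i),
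$$\mathcal R^*\le\Big(m^{-2}+\frac{30}{\tau\sqrt m}\Big)^2\le\frac{1000}{\tau^2m}=\frac{8\cdot10^5}{q\,m\ln m}.\qquad∎$$
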